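# Anisotropic gradient noise can drive stochastic ADMMs and proximal SGD uphill on Lipschitz problems, even under the Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence bounds for the stochastic alternating direction method of multipliers (ADMM) with a general Lipschitz regularizer contain an error of order $1/M$, where $M$ is the batch size. We show that small steps or large penalties cannot remove it. In dimension at least three, consider any centered additive gradient noise with a finite sixth moment and a positive definite covariance that is not a multiple of the identity. We construct a coercive Lipschitz objective with the Kurdyka–Łojasiewicz property and a single Clarke stationary point. On every sufficiently small multiple of this objective, proximal stochastic gradient descent (SGD), the stochastic subgradient and heavy-ball methods, and an inertial stochastic Bregman ADMM drive the objective to $+\infty$. For a fixed batch size, this happens almost surely, from every initial point, and for every nonincreasing, nonsummable stepsize sequence. With a strongly convex quadratic loss and square-summable steps, the iterates stay bounded but have no stationary cluster point. Conversely, for proximal SGD with small constant steps on any globally Lipschitz problem that is bounded below, isotropic Gaussian noise of large level $\sigma$ reduces the long-run Goldstein residual to $O(\sigma^{-2/3})$.

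**Keywords:** nonconvex, nonsmooth optimization; stochastic ADMM; proximal SGD; batch size; Clarke stationarity

**Mathematics Subject Classification:** 49J52, 62L20, 90C15, 90C26

## 1. Introduction

Many learning problems combine a smooth loss $f$, known through samples, with a nonsmooth regularizer $g$:

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x).\tag{1.1}$$

To apply the ADMM, one introduces an auxiliary variable and writes

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad x-y=0.\tag{1.2}$$

Yang, Lan and Jiang [1] studied inertial stochastic Bregman ADMMs for a linearly constrained model containing (1.2). They aimed at convergence to Clarke stationary points when $g$ is merely locally Lipschitz, without the Kurdyka–Łojasiewicz (KL) property. Their bound contains the gradient variance divided by the batch size $M$, so they let $M$ grow with the number of iterations. Large batches also appear in [2, 3] and, for proximal SGD with nonconvex regularizers, in [4].

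In practice one usually fixes $M$ and reduces the stepsize. This is justified for weakly convex problems [5]. Davis, Drusvyatskiy, Kakade and Lee [6] asked what the stochastic subgradient method guarantees on locally Lipschitz functions, and proved that bounded runs have stationary cluster points in the tame case. Their proof uses a chain rule along curves, as does the constant-step analysis of [7].

Several negative results are known. Daniilidis and Drusvyatskiy [8] constructed deterministic subgradient sequences that avoid the stationary set. These use specially selected Clarke subgradients, and they have no deterministic proximal counterpart, since the proximal gradient method always descends. Further examples give nonconvergent sequences [9, 10] or convergence to stationary points that are not minimizers [11, 12]. They leave open whether a proximal method with nondegenerate noise and small steps can miss the stationary set altogether. We show that it can, with probability one. Our contributions are as follows.

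(i) For $d\ge3$ and any centered additive noise with a finite sixth moment and a nonscalar positive definite covariance, we construct a coercive Lipschitz KL objective on which standard methods diverge almost surely (Theorem 1). The objective does not depend on the initial point, the choice of subgradients, or the nonincreasing, nonsummable stepsizes.

(ii) With a strongly convex quadratic loss and square-summable steps, the same regularizer gives bounded iterates with no stationary cluster point (Theorem 2).

(iii) For such noise, the worst-case limiting squared residual of proximal SGD has exact order $1/M$, however small the steps are (Corollary 1).

(iv) For globally Lipschitz problems and constant steps, strong isotropic Gaussian noise restores approximate stationarity of proximal SGD (Theorem 3). For $d\ge3$, scalar covariances are the only positive definite ones with this property (Corollary 2).

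The construction is a Brownian ratchet [13]. That anisotropic noise creates circulating currents in diffusion models of SGD was observed by Chaudhari and Soatto [14]. The difficulty here is that one Lipschitz function must act as a ratchet for every stepsize, although it is nearly affine at small scales around almost every point. We place ratchets of all dyadic sizes next to an attracting plane and analyze them with perturbed test functions [15]. The proof of (iv) adapts the Fisher information method of [16] and a time-reversal idea from [17].

Section 2 collects preliminaries and Section 3 presents the methods. Section 4 contains the main results, Section 5 gives a finite-sum example, and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $A:B=\operatorname{tr}(AB)$. A matrix is *scalar* if it is a multiple of the identity.

**Definition 1.** ([18, Theorem 2.5.1], [19]) The Clarke subdifferential $\partial F(x)$ of a locally Lipschitz function is the convex hull of the limits of $\nabla F(x_j)$ as $x_j\to x$. The points $x_j$ may be required to avoid any given null set. The Clarke and Goldstein residuals are

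$$\mathcal R(x)=\operatorname{dist}(0,\partial F(x)),\qquad \mathcal R_\delta(x)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_{|y-x|\le\delta}\partial F(y)\Big).$$

Let $\operatorname{prox}_{\gamma g}(y)$ be the set of minimizers of $g(x)+|x-y|^2/(2\gamma)$, and let $e_\gamma(y)$ be the minimum value. The following facts are standard.

**Lemma 1.** *If $g$ is $L$-Lipschitz, then so is $e_\gamma$, and $e_\gamma\ge g-\gamma L^2/2$. If $e_\gamma$ is differentiable at $y$ and $x\in\operatorname{prox}_{\gamma g}(y)$, then $\nabla e_\gamma(y)=(y-x)/\gamma\in\partial g(x)$.*

For a random vector $Y$ with density $p$, write $\mathsf H(Y)=-\mathbb E\log p(Y)$ and $\mathsf I(Y)=\mathbb E|\nabla\log p(Y)|^2$.

**Lemma 2.** *Let $Y$ have a bounded density and sub-Gaussian tails, let $B$ be bounded, and let $W$ be standard normal and independent of $(Y,B)$. Let $s\ge0$.*

(a) $\mathsf H(Y+\sqrt sW)\le\mathsf H(Y)+s\,\mathsf I(Y)/2$.

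(b) *For $t>0$, the density $p_t$ of $Z_t=Y+tB+\sqrt{s+t}\,W$ satisfies*
$$\partial_tp_t=\tfrac12\Delta p_t-\operatorname{div}\big(p_t\,\mathbb E[B\mid Z_t=\cdot\,]\big).$$

Part (a) follows from de Bruijn's identity and the decrease of Fisher information under convolution [20]. Part (b) follows by differentiating the Gaussian mixture, as in [16]. These mixtures have Gaussian tails and scores of at most linear growth, which justifies the integrations by parts in Subsection 4.4.

## 3. Presentation of the methods

Throughout, $\nabla f$ is $L_f$-Lipschitz and $g$ is Lipschitz. At iteration $k$, the oracle returns the gradient of $f$ plus a noise vector $\xi_k$.

### 3.1. A unified framework

We use a perturbed-iterate description in the spirit of [21].

**Definition 2.** Let $K\ge0$ and $r\in(0,1)$. A *short-memory method* with constants $(K,r)$ and stepsizes $\gamma_k$ generates points $X_k,P_k,Y_k$ and vectors $v_k\in\partial g(Y_k)$ such that

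$$X_{k+1}=X_k-\gamma_k\big(\nabla f(P_k)+v_k+\xi_k\big)\tag{3.1}$$

and, for some finite random variable $Z$,

$$D_k:=|P_k-X_k|+|Y_k-X_k|\le Zr^k+K\sum_{i=0}^kr^{k-i}\gamma_i\big(|\nabla f(P_i)|+|v_i|+|\xi_i|\big).\tag{3.2}$$

We require a filtration $(\mathcal F_k)$ such that $X_k$ is $\mathcal F_k$-measurable, while $\xi_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

The stochastic subgradient method has $P_k=Y_k=X_k$. Proximal SGD,

$$x^{k+1}\in\operatorname{prox}_{\gamma_kg}\big(x^k-\gamma_k(\nabla f(x^k)+\xi_k)\big),\tag{3.3}$$

has $X_k=P_k=x^k$ and $Y_k=x^{k+1}$. The heavy-ball method with momentum $\theta\in[0,1)$ and steps $(1-\theta)\gamma_k$ has $P_k=Y_k=x^k$ and $X_k=x^k+\theta(x^k-x^{k-1})/(1-\theta)$.

### 3.2. The inertial stochastic Bregman ADMM

The following is the scheme implemented in [1, Section 5], written for (1.2) with the mini-batch estimator. We also allow the penalty to increase.

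**Algorithm 1.** Choose $\theta\in[0,1]$, $s\in(0,2)$, $q\ge0$, nondecreasing penalties $\beta_k>0$, and $x^0,\bar x^{-1},\lambda^0$. For $k=0,1,\dots$, with $G_k=\nabla f(x^k)+\xi_k$, compute

1. $\bar x^k=x^k+\theta(x^k-\bar x^{k-1})$;
2. $y^{k+1}\in\arg\min_y\{g(y)+\langle\lambda^k,y\rangle+\frac{\beta_k}2|\bar x^k-y|^2\}$;
3. $x^{k+1}=\arg\min_x\{\langle G_k-\lambda^k,x\rangle+\frac{\beta_k}2|x-y^{k+1}|^2+\frac{q\beta_k}2|x-x^k|^2\}$;
4. $\lambda^{k+1}=\lambda^k-s\beta_k(x^{k+1}-y^{k+1})$.

**Lemma 3.** *Algorithm 1 is a short-memory method with $P_k=x^k$, $Y_k=y^{k+1}$ and $\gamma_k=\frac{1+\theta}{(1+q+q\theta)\beta_k}$. Its constants depend only on $\theta,s,q$.*

*Proof.* Put $t_k=1/\beta_k$, $d^k=\bar x^k-x^k$ and $\Delta^k=x^{k+1}-x^k$. Step 2 gives $y^{k+1}=\bar x^k-t_k(v_k+\lambda^k)$ with $v_k\in\partial g(y^{k+1})$. Step 3 then gives

$$x^{k+1}-\bar x^k+q\Delta^k=(1+q)\Delta^k-d^k=-t_k(v_k+G_k).$$

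Since $\bar x^{k+1}-\bar x^k=(1+\theta)(x^{k+1}-\bar x^k)$, the point $X_k=x^k+d^k/(1+q+q\theta)$ satisfies (3.1). Moreover,

$$d^{k+1}=-\frac{\theta}{1+q}\big(qd^k+t_k(v_k+G_k)\big),\qquad t_k\lambda^{k+1}=(1-s)t_k\lambda^k+s(t_kG_k+q\Delta^k).$$

Iterating these identities and using $t_{k+1}\le t_k$ proves (3.2) for any $r<1$ greater than $\max\{|1-s|,\theta q/(1+q)\}$. □

**Remark 1.** For all $x,y,\lambda$,
$$\mathcal R(y)\le|\nabla f(x)-\lambda|+\operatorname{dist}(-\lambda,\partial g(y))+L_f|x-y|.$$
A lower bound on $\mathcal R(y^k)$ therefore bounds the Karush–Kuhn–Tucker residual of (1.2) from below, for every choice of multiplier.

## 4. Convergence analysis

Subsections 4.1–4.3 use the following assumption.

**Assumption 1.** (a) The dimension is $d\ge3$. The random vector $\xi$ has mean zero, a finite sixth moment, and a nonscalar positive definite covariance $\Sigma$. Each $\xi_k$ is the average of $M$ fresh independent copies of $\xi$.

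(b) The stepsizes are deterministic, positive and nonincreasing, and $\Gamma_n:=\sum_{k<n}\gamma_k\to\infty$.

### 4.1. The regularizer

Put $A=\Sigma/2$. Some unit vector is not an eigenvector of $A$. Hence we can choose orthonormal coordinates $x=(u_1,u_2,z,w)$, with $w\in\mathbb R^{d-3}$, such that

$$A_{u_1u_1}=a>0,\qquad A_{zz}=b>0,\qquad A_{u_1z}=-\rho<0.$$

Write $u=(u_1,u_2)$ and $\partial_i=\partial/\partial u_i$, and define

$$\psi(u)=\sqrt{u_1^2+(u_1-u_2)^2},\qquad N(u)=\sqrt{(u_1-2u_2)^2+u_2^2},\qquad p=\partial_1N.$$

A calculation gives $\psi N\langle\nabla\psi,\nabla N\rangle=4u_1^2-12u_1u_2+7u_2^2$. For $u\neq0$, this is negative on the lines $u_1=u_2$ and $u_1=2u_2$, which are the zero sets of $\partial_2\psi$ and $p$. Thus the compact symmetric set

$$S=\{|u|=1:\langle\nabla\psi,\nabla N\rangle\ge0\}$$

misses both lines. Choose a smooth $0$-homogeneous function $m:\mathbb R^2\setminus\{0\}\to[0,1]$ that equals $1$ on $S\cap\{p>0\}$ and is supported in $\{p>0,\ \partial_2\psi\ne0\}$. Since $p$ is odd,

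$$Q(u):=(pm^2)(u)+(pm^2)(-u)\ge0,\qquad Q>0\ \text{on }S.\tag{4.1}$$

Fix a nonzero $H\in C_c^\infty((1,2))$ with $0\le H\le1$. Fix also an even smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a large parameter $T$, let $\alpha=T^{-3/2}$ and

$$H_\tau(z)=\tau H(z/\tau),\qquad k_\tau=H_\tau(z)\cos(Tu_1/\tau),\qquad h(u,z)=m(u)\,\zeta\Big(\frac z{|u|}\Big)\sum_{\tau\in2^{\mathbb Z}}k_\tau,$$

with $h(0,z)=0$. The functions $k_\tau$ live in the disjoint layers $\tau<z<2\tau$. Define

$$g_*(x)=|z|+|w|+\varepsilon\alpha^2\psi(u)+\alpha\big(h(u,z)+h(-u,-z)\big),\tag{4.2}$$

$$f_*(x)=\tfrac12\big(\psi(u)^2+z^2+|w|^2\big).$$

The constant $\varepsilon\in(0,1]$, and then $T$, will be fixed in Lemma 6. The Hessian of $f_*$ has its eigenvalues in $[1/3,3]$.

**Lemma 4.** *For large $T$, the function $g_*$ is even and Lipschitz, and $g_*(2x)=2g_*(x)$. There is $c>0$ such that $g_*(x)\ge c|x|$ and*

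$$\operatorname{dist}\big(0,\partial(\mu f_*+\kappa g_*)(x)\big)\ge c\kappa\qquad(x\ne0,\ \mu\ge0,\ \kappa>0).\tag{4.3}$$

*Proof.* The function $h$ is smooth for $z\ne0$ and vanishes unless $0<z<2|u|$. With $C$ independent of $T$,

$$|h|\le|z|,\qquad|\partial_zh|\le C,\qquad|\partial_1h|\le CT,\qquad|\partial_2h|\le C\min\{1,|z|/|u|\}.$$

This proves the Lipschitz and growth claims. Evenness and scaling follow from the definition. For large $T$, we also have

$$\tfrac12\le\operatorname{sign}(z)\,\partial_zg_*\le\tfrac32,\qquad|\nabla_ug_*|\le CT^{-1/2}\quad\text{a.e.}\tag{4.4}$$

If $z\ne0$ or $w\ne0$, the corresponding component of a subgradient gives (4.3). Suppose that $z=0$ and $u\ne0$. If $u\notin\pm\operatorname{supp}m$, the $u$-component of every subgradient is $(\mu\psi+\kappa\varepsilon\alpha^2)\nabla\psi$. Otherwise its $u_2$-component is $(\mu\psi+\kappa\varepsilon\alpha^2)\partial_2\psi$, because $\partial_2h\to0$ as $z\to0$. By homogeneity, $|\nabla\psi|$ is bounded away from zero, and so is $|\partial_2\psi|$ on $\pm\operatorname{supp}m$. □

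Thus the origin is the only stationary point, and the KL inequality holds with a linear desingularizing function.

### 4.2. An increasing potential function

We first compute the effect of one layer. Let

$$L_0=a\partial_1^2-2\rho\,\partial_1\partial_z+b\partial_z^2-\partial_z,\qquad\nu=\frac{\rho}{2a^2}.$$

**Lemma 5.** *For $T\ge1$ and $0<\tau\le T$, there are smooth functions $\chi_\tau,\eta_\tau$ of $(u_1,z)$, vanishing for $z\notin\operatorname{supp}H_\tau$, such that*

$$L_0\chi_\tau=\partial_1k_\tau+O(T^{-2}),\qquad L_0\eta_\tau=\nabla k_\tau\cdot\nabla\chi_\tau+\nu(H_\tau^2)'+O(\tau/T),\tag{4.5}$$

$$|D^j\chi_\tau|\le C\tau(T/\tau)^{j-1},\qquad|D^j\eta_\tau|\le C\tau^2(T/\tau)^{j-1}\qquad(0\le j\le3).\tag{4.6}$$

*The constants do not depend on $T$ or $\tau$.*

*Proof.* Put $\omega=T/\tau$. Say that a function of $z$ has *size* $\lambda$ if it is supported in $\operatorname{supp}H_\tau$ and its $j$th derivative is bounded by $C_j\lambda\tau^{-j}$ for every $j$. For $n=1,2$, define

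$$E_n=\frac{-2i\rho n\omega\,\partial_z+b\partial_z^2-\partial_z}{an^2\omega^2},\qquad S_n=-\frac{1+E_n+E_n^2}{an^2\omega^2}.$$

Since $\tau\le T$, the operator $E_n$ maps size $\lambda$ to size $\lambda/T$. Also,

$$L_0\big((S_nG)e^{in\omega u_1}\big)=(G-E_n^3G)e^{in\omega u_1}.\tag{4.7}$$

Take $X=S_1(i\omega H_\tau)$ and $\chi_\tau=\operatorname{Re}(Xe^{i\omega u_1})$. The function $i\omega H_\tau$ has size $T$, so $X$ has size $\tau^2/T$. The claims about $\chi_\tau$ follow from (4.7). Moreover,

$$\operatorname{Re}X=-\frac{2\rho H_\tau'}{a^2\omega^2}+O(\tau^2/T^3).$$

Multiplying out gives

$$\nabla k_\tau\cdot\nabla\chi_\tau=\tfrac12\operatorname{Re}(\omega^2H_\tau X+H_\tau'X')+\operatorname{Re}(Ge^{2i\omega u_1}),\qquad G=\tfrac12(H_\tau'X'-\omega^2H_\tau X).$$

The first term is $-\nu(H_\tau^2)'+O(\tau/T)$, and $G$ has size $T\tau$. By (4.7), $\eta_\tau=\operatorname{Re}((S_2G)e^{2i\omega u_1})$ has the required properties. □

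The term $\nu(H_\tau^2)'$ is a drift in the direction $u_1$, and it is proportional to the cross-covariance $\rho$. The next lemma turns it into a global inequality that holds at every scale $\ell$.

**Lemma 6.** *There are $\varepsilon$, $T$, $C$ and a positively homogeneous Lipschitz function $\Phi_0(u,z)$, all depending only on $\Sigma$, with the following properties. The function $\Phi_0(u,0)$ is a positive multiple of $N(u)$. For every $\ell>0$, there is a smooth function $\Phi_\ell(u,z)$ such that*

$$|\Phi_\ell-\Phi_0|\le C\ell,\qquad|D^j\Phi_\ell|\le C\ell^{1-j}\quad(j=1,2,3),\tag{4.8}$$

$$\ell A:\nabla^2\Phi_\ell(x)-\langle v,\nabla\Phi_\ell(x)\rangle\ge1\qquad(x\in\mathbb R^d,\ v\in\partial g_*(x)).\tag{4.9}$$

*Proof.* The variable $w$ plays no role, so we omit it. The function $\tilde g(x)=g_*(\ell x)/\ell$ has the form (4.2), with $2^{\mathbb Z}$ replaced by $\ell^{-1}2^{\mathbb Z}$. Put

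$$\mathcal L=A:\nabla^2-\nabla\tilde g\cdot\nabla.$$

We will construct $\Phi$ such that $\mathcal L\Phi\ge1$ off the null set $\{z=0\}\cup\{u=0\}$, and such that $\Phi-\Phi_0$ and the derivatives of $\Phi$ of orders $1,2,3$ are bounded. All bounds will be uniform in $\ell$. By Definition 1, $\Phi_\ell(x)=\ell\Phi(x/\ell)$ then satisfies the lemma.

**Step 1: Averaging over the layers.** Put $z_0=\alpha^3$ and $z_1=(\log T)^2$. Let $\chi$, $\eta$ and $W$ be the sums of $\chi_\tau$, $\eta_\tau$ and $H_\tau^2$ over those $\tau\in\ell^{-1}2^{\mathbb Z}$ with $z_0/2\le\tau\le z_1$. The corresponding closed layers cover $[z_0,z_1]$, and $|W'|\le C|z|$.

Let $\varsigma$ be smooth, odd and nondecreasing, with $\varsigma(z)=\operatorname{sign}z$ for $|z|\ge z_0$. Let $\pi$ be the probability density proportional to $\exp(-b^{-1}\int_0^z\varsigma)$. It is comparable to $e^{-|z|/b}$, uniformly in $T$. Integration by parts gives

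$$V:=\nu\int W'\pi\,dz=\frac\nu b\int\varsigma W\pi\,dz\in[V_0,C].$$

Here $V_0>0$ is independent of $\ell$ and of large $T$, because the last integrand is nonnegative and one of the layers has $\tau\in[1,2)$. By (4.1) and compactness, we can fix $\varepsilon,c_1>0$, independent of $T$, such that

$$V_0Q-\varepsilon\langle\nabla\psi,\nabla N\rangle\ge3c_1\qquad(u\ne0).\tag{4.10}$$

Define $\varphi$ by $\varphi(0)=0$ and $b\pi(z)\varphi'(z)=\int_{-\infty}^z(V-\nu W')\pi$. Then

$$b\varphi''-\varsigma\varphi'=V-\nu W'.\tag{4.11}$$

The integral of $(V-\nu W')\pi$ over $\mathbb R$ is zero. Estimating the left tail for $z\le0$ and the right tail for $z\ge0$ therefore gives $|\varphi'|+|\varphi''|\le C(1+|z|)$.

**Step 2: The outward drift.** Set

$$\Xi(u,z)=\alpha pm\chi+\alpha^2pm^2\big(\eta+\zeta(z/z_1)\varphi\big),$$

$$\Psi_1=\big(1-\zeta(|u|/R)\big)\big(N(u)+\Xi(u,z)+\Xi(-u,-z)\big).$$

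The factors $p$, $m$ and $\zeta(|u|/R)$ have first and second derivatives of order $1/R$ on $\{|u|\ge R\}$. Given $T$, choose $R\ge z_1$ so large that the following are $O(\alpha^3)$ there:

- the Hessian of $(1-\zeta(|u|/R))N$;
- the quantity $z_1|\nabla m|$;
- every term in the first two derivatives of $(1-\zeta(|u|/R))\Xi$ in which one of these factors is differentiated.

By (4.6), the first two derivatives of $(1-\zeta(|u|/R))\Xi$ are $o(1)$ as $T\to\infty$. The function $(1-\zeta(|u|/R))N$ depends only on $u$ and has a uniformly bounded gradient. Hence (4.4) gives

$$\mathcal L\Psi_1=o(1)\quad\text{uniformly}.\tag{4.12}$$

Now let $|u|\ge2R$ and $z_0\le z\le z_1$. Here $\tilde g=z+\varepsilon\alpha^2\psi+\alpha mk$, where $k=k_\tau$ belongs to the layer containing $z$. Also $\Xi(-u,-z)=\alpha^2(pm^2)(-u)\varphi(-z)$, and $L_0[\varphi(-z)]=V$ by (4.11). Collecting powers of $\alpha$, we obtain

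$$\begin{aligned}\mathcal L\Psi_1={}&-\varepsilon\alpha^2\langle\nabla\psi,\nabla N\rangle+\alpha pm\,(L_0\chi-\partial_1k)\\&+\alpha^2pm^2\,(L_0\eta-\nabla k\cdot\nabla\chi+L_0\varphi)+\alpha^2(pm^2)(-u)V+O(\alpha^3Tz_1^2)\\={}&\alpha^2\big(VQ-\varepsilon\langle\nabla\psi,\nabla N\rangle\big)+O\big(\alpha T^{-2}+\alpha^2z_1/T+\alpha^3Tz_1^2\big),\end{aligned}$$

where we used (4.5) and (4.11). Since $\alpha=T^{-3/2}$, the error is $O(\alpha^2z_1^2T^{-1/2})=o(\alpha^2)$. Both $\tilde g$ and $\Psi_1$ are even. Thus (4.10) yields, for large $T$,

$$\mathcal L\Psi_1\ge2c_1\alpha^2\qquad(|u|\ge2R,\ z_0\le|z|\le z_1).\tag{4.13}$$

**Step 3: Small and large heights.** Let $\Lambda(t)=4b\log(1+e^{t/(4b)})$, so that $0\le b\Lambda''\le\Lambda'/4$. With $C_1=\max\{24,9/b\}$, put

$$B(z)=C_1\Big(z_0\sqrt{z^2+z_0^2}-\Lambda(z-z_1)-\Lambda(-z-z_1)\Big).$$

The first function in the bracket is convex, has slope at most $z_0$, and has second derivative at least $1/3$ on $[-z_0,z_0]$. By (4.4), $\mathcal L[-\Lambda(z-z_1)]$ is nonnegative for $z>0$, at least $1/8$ for $z\ge z_1$, and at least $-2e^{-z_1/(4b)}$ for $z<0$. The last function is symmetric to this one.

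Consequently $\mathcal LB\ge-o(\alpha^2)$ everywhere, and $\mathcal LB\ge3-o(1)$ when $|z|\le z_0$ or $|z|\ge z_1$. Now fix a large $T$, and put $c_0=c_1\alpha^2$ and $\Psi_2=\Psi_1+B$. By (4.12) and (4.13),

$$\mathcal L\Psi_2\ge-1\ \text{everywhere},\qquad\mathcal L\Psi_2\ge c_0\ \text{outside }\mathcal K:=\{|u|\le2R,\ |z|\le z_1\}.$$

The derivatives of $\Psi_2$ of orders $1,2,3$ are bounded. So is $\Psi_2-\Theta$, where $\Theta=N(u)-C_1(1-z_0)|z|$.

**Step 4: The compact set $\mathcal K$.** Choose $m_0$ and $x_*=(u_*,0)$, independent of $\ell$, such that $\Psi_2\le m_0$ on $\mathcal K$ and $\Psi_2\ge m_0+1$ on the unit ball $\mathcal B$ about $x_*$. For $E(x)=e^{-C_2|x-x_*|^2}$ and $y=x-x_*$,

$$\mathcal LE=\big(4C_2^2\langle Ay,y\rangle-2C_2\operatorname{tr}A+2C_2\langle\nabla\tilde g,y\rangle\big)E.$$

Since $A\succ0$, a large $C_2$ gives $\mathcal LE\ge E$ outside $\mathcal B$. For large $C_3$, we then have $\mathcal L(\Psi_2+C_3E)\ge c_0$ outside $\mathcal B$.

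Let $G$ be smooth and convex, with $G=0$ on $(-\infty,m_0]$ and $G'=1$ on $[m_0+1,\infty)$. Then $\mathcal L[G(\Psi_2)]\ge G'(\Psi_2)\mathcal L\Psi_2$. This is nonnegative everywhere and at least $c_0$ on $\mathcal B$. For large $C_4$, the functions

$$\Phi=\frac{\Psi_2+C_3E+C_4G(\Psi_2)}{c_0},\qquad\Phi_0=\frac{\Theta+C_4\max\{\Theta,0\}}{c_0}$$

have all the required properties. □

From now on $g_*$ is fixed, and $L_*$ denotes its Lipschitz constant.

### 4.3. Divergence and the sharp batch size

Multiplying $f$, $g$ and $\xi_k$ by $\sqrt M$ and dividing $\gamma_k$ by $\sqrt M$ preserves (3.1) and (3.2). The new noise has covariance $\Sigma$. By Rosenthal's inequality, its sixth moment is bounded independently of $M$. We use this normalization in Lemma 7 and in the proofs of Theorems 1 and 2. Constants depend only on $\Sigma$, $\mathbb E|\xi|^6$, $K$ and $r$. We write $x'=(u,z)$.

**Lemma 7.** *There is $\kappa_0>0$ with the following property. Let $g=\kappa g_*$ with $0<\kappa\le\kappa_0$, and let $f=\mu f_*$ with $\mu\ge0$. Suppose that a short-memory method almost surely satisfies $|\nabla f(P_k)|\le10L_*\kappa$ for all large $k$. Then there are random variables $J_k=\Phi_0(X_k)+O(\gamma_k/\kappa)$ such that, almost surely, for all large $n$ and all $n'>n$,*

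$$J_{n'}-J_n\ge\sum_{k=n}^{n'-1}\gamma_k\Big(\frac\kappa2-C\mu|P_k'|\Big)+\mathcal M_{n'}-\mathcal M_n-\epsilon_n.\tag{4.14}$$

*Here $\mathcal M$ is a martingale with $\mathbb E|\mathcal M_{k+1}-\mathcal M_k|^2\le C\gamma_k^2$. The variables $\epsilon_n$ are finite, and they tend to zero almost surely if $\sum\gamma_k^2<\infty$.*

*Proof.* Assume $\kappa\le1$. Round $\gamma_k/\kappa$ up to the nearest integer power $\ell_k$ of $1+\kappa$, and put $J_k=\Phi_{\ell_k}(X_k)$. The distinct values of $\ell_k$ decrease geometrically, so (4.8) gives

$$\sum_k\sup|\Phi_{\ell_{k+1}}-\Phi_{\ell_k}|<\infty.\tag{4.15}$$

Write $\Phi=\Phi_{\ell_k}$. The variables

$$m_k=-\gamma_k\langle\nabla\Phi(X_k),\xi_k\rangle+\tfrac12\gamma_k^2\,\nabla^2\Phi(X_k):(\xi_k\xi_k^\top-\Sigma)$$

are martingale differences with $\mathbb Em_k^2\le C\gamma_k^2$. For large $k$, Taylor's formula and (4.8) give

$$\Phi(X_{k+1})-\Phi(X_k)\ge m_k+\gamma_k^2A:\nabla^2\Phi(X_k)-\gamma_k\langle v_k+\nabla f(P_k),\nabla\Phi(X_k)\rangle-C\kappa^2\gamma_k(1+|\xi_k|^3).$$

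Replacing $\gamma_k^2$ by $\kappa\gamma_k\ell_k$ costs at most $C\kappa^2\gamma_k$. Replacing $X_k$ by $Y_k$ in the terms containing $A$ and $v_k$ costs at most $C\kappa\gamma_kD_k/\ell_k\le C\kappa^2D_k$. Since $v_k/\kappa\in\partial g_*(Y_k)$, inequality (4.9) yields

$$\Phi(X_{k+1})-\Phi(X_k)\ge m_k+\kappa\gamma_k-C\mu\gamma_k|P_k'|-C\kappa^2\big(\gamma_k(1+|\xi_k|^3)+D_k\big).\tag{4.16}$$

By (3.2), for large $n$,

$$\sum_{k=n}^{n'-1}D_k\le C\sum_{k=n}^{n'-1}\gamma_k(1+|\xi_k|^3)+C\Big[Zr^n+\sum_{i<n}r^{n-i}\gamma_i\big(|\nabla f(P_i)|+|v_i|+|\xi_i|\big)\Big].$$

If $\sum\gamma_k^2<\infty$, then $\gamma_k\xi_k\to0$ almost surely, so the bracket tends to zero. Sum (4.16), and put the bracket and the tail of (4.15) into $\epsilon_n$. Put the $m_k$ and the centered terms $\gamma_k(|\xi_k|^3-\mathbb E|\xi_k|^3)$ into $\mathcal M$. The remaining coefficient of $\gamma_k$ is at least $\kappa-C\kappa^2-C\mu|P_k'|$. This proves (4.14) for small $\kappa_0$. □

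**Theorem 1.** *Let Assumption 1 hold, and fix $(K,r)$. Let $f=0$ and $g=\kappa g_*$, where $0<\kappa\le\kappa_0/\sqrt M$. Every short-memory method with these constants satisfies, from every initial point and almost surely,*

$$\liminf_{k\to\infty}\frac{|X_k|}{\Gamma_k}\ge c\kappa,\qquad F(X_k)\to+\infty,\qquad\liminf_{k\to\infty}\mathcal R(X_k)\ge c\kappa.$$

*The same holds for $P_k$ and $Y_k$. The constants $\kappa_0,c>0$ do not depend on $M$ or on the stepsizes.*

*Proof.* Lemma 7 applies with $\mu=0$. Monotonicity gives $\gamma_k/\Gamma_{k+1}\le1/(k+1)$. The martingale convergence theorem and Kronecker's lemma therefore give $\mathcal M_n=o(\Gamma_n)$ almost surely. By (4.14), $\liminf J_n/\Gamma_n\ge\kappa/2$. Since $\Phi_0(x)\le C|x|$, the first claim follows, and Lemma 4 gives the other two. Finally, $|\xi_k|=o(k)$ almost surely, so (3.2) gives $D_k=o(\Gamma_k)$. □

Convergence theorems for these methods often assume bounded iterates. That assumption does not help.

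**Theorem 2.** *In the setting of Theorem 1, take instead $f=\mu f_*$ with $\mu>0$, and assume $\sum\gamma_k^2<\infty$. Then, from every initial point and almost surely, $D_k\to0$ and*

$$\frac{c\kappa}\mu\le\liminf_{k\to\infty}|X_k|\le\limsup_{k\to\infty}|X_k|\le\frac{3L_*\kappa}\mu.$$

*In particular, every cluster point $x$ of $(X_k)$, $(P_k)$ or $(Y_k)$ has $\mathcal R(x)\ge c\kappa$.*

*Proof.* Almost surely, $\sum\gamma_k\xi_k$ converges. Put $\tilde X_k=X_k-\sum_{i\ge k}\gamma_i\xi_i$. Then $\tilde X_k-X_k\to0$ and

$$\tilde X_{k+1}=\tilde X_k-\gamma_k(\nabla f(P_k)+v_k).$$

Let $S_k=1+\max_{i\le k}|\tilde X_i|$. By (3.2), $D_k\le o(1)(S_k+\max_{i\le k}D_i)$. Taking maxima gives $\max_{i\le k}D_i=O(S_k)$, and hence $D_k=o(S_k)$. For large $k$, it follows that

$$|\tilde X_{k+1}|\le(1-\mu\gamma_k/3)|\tilde X_k|+\gamma_k\big(L_*\kappa+o(S_k)\big).$$

If $S_k\to\infty$, this inequality forces $S_{k+1}=S_k$ for all large $k$, a contradiction. Thus $S_k$ is bounded, $D_k\to0$, and the same inequality gives the upper bound. In particular, $\limsup|\nabla f(P_k)|\le9L_*\kappa$, so Lemma 7 applies.

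Fix $\delta>0$. If $k$ is large and the $z$-coordinate of $\tilde X_k$ exceeds $\delta$ in modulus, then the $z$-coordinates of $P_k$ and $Y_k$ have its sign. By (4.4), its modulus decreases by at least $\kappa\gamma_k/2$. The increments tend to zero and $\Gamma_k\to\infty$, so this coordinate tends to zero. Writing $u^k$ for the $u$-component of $X_k$, we obtain

$$J_k=C_*N(u^k)+o(1),\qquad J_{k+1}-J_k\to0,$$

for a constant $C_*>0$.

Choose $j=c'\kappa/\mu$, with $c'>0$ so small that, for large $k$, $J_k\le j$ implies $C\mu|P_k'|\le\kappa/4$ in (4.14). The martingale $\mathcal M$ converges. Hence, on any interval $n\le k<n'$ on which $J_k\le j$,

$$J_{n'}-J_n\ge\frac\kappa4(\Gamma_{n'}-\Gamma_n)-o(1)\qquad(n\to\infty),$$

uniformly in $n'$. Thus $J_k>j$ infinitely often, and the depth of its excursions below $j$ tends to zero. Therefore $\liminf J_k\ge j$, which proves the lower bound. The last claim follows from (4.3). □

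For proximal SGD, these examples match the usual descent estimate (compare [4]).

**Corollary 1.** *Let Assumption 1 hold and let $2L_f\gamma_0\le1$. If $F$ is bounded below, then (3.3) satisfies*

$$\liminf_{k\to\infty}\mathcal R(x^k)^2\le74\operatorname{tr}\Sigma/M\quad\text{a.s.}$$

*For each $M$, there is such a problem, independent of the stepsizes, on which $\liminf\mathcal R(x^k)^2\ge c/M$ almost surely. Here $c>0$ depends only on the law of $\xi$.*

*Proof.* Put $\Delta=x^{k+1}-x^k$. Minimality in (3.3) and smoothness of $f$ give

$$F(x^{k+1})\le F(x^k)-\langle\xi_k,\Delta\rangle-\frac{|\Delta|^2}{4\gamma_k}\le F(x^k)+2\gamma_k|\xi_k|^2-\frac{|\Delta|^2}{8\gamma_k}.$$

The optimality condition gives $\mathcal R(x^{k+1})\le3|\Delta|/(2\gamma_k)+|\xi_k|$. Hence

$$\gamma_k\mathcal R(x^{k+1})^2\le36\big(F(x^k)-F(x^{k+1})\big)+74\gamma_k|\xi_k|^2.\tag{4.17}$$

Sum and divide by $\Gamma_n$. The martingale argument of Theorem 1 shows that the weighted averages of $|\xi_k|^2$ tend to $\operatorname{tr}\Sigma/M$. For the lower bound, take $\kappa=\kappa_0/\sqrt M$ in Theorem 1. □

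Thus a batch size of order $\epsilon^{-2}$ is necessary and sufficient to guarantee $\liminf\mathcal R(x^k)\le\epsilon$.

**Remark 2.** The failure is caused by the noise. With $\xi_k=0$ and $2L_f\gamma_0\le1$, inequalities (4.3) and (4.17) show that (3.3) reaches the minimizer of either example in finitely many steps.

### 4.4. Isotropic noise

We now show that anisotropy is essential when the noise is strong. Assumption 1 is not used here, and the notation in the proof is local.

**Theorem 3.** *Let $f$ and $g$ be $L$-Lipschitz, let $\nabla f$ be Lipschitz, and let $F$ be bounded below. Run (3.3) from a fixed point with a constant step $\gamma$ and noise $\xi_k=\xi_k'+\sigma\omega_k$, where $\sigma\ge L$. Assume that $\xi_k'$ is centered given the past and $|\xi_k'|\le L$. Assume that $\omega_k$ is standard normal and independent of $\xi_k'$ and the past. Then, for every $\delta>0$,*

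$$\limsup_{\gamma\downarrow0}\ \limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,\mathcal R_\delta(x^k)\le C_dL\,(L/\sigma)^{2/3},\tag{4.18}$$

*where $C_d$ depends only on $d$.*

*Proof.* Put

$$Y_k=\frac{x^k-\gamma(\nabla f(x^k)+\xi_k)}{\gamma\sigma},\qquad U(y)=\frac{(f+e_\gamma)(\gamma\sigma y)}{\gamma\sigma^2},\qquad\kappa=\frac{3L}\sigma.$$

Each $Y_k$ has a positive bounded density and sub-Gaussian tails. By Lemma 1, $U$ is bounded below, $|\nabla U|\le\kappa$, and

$$Y_{k+1}=Y_k+B_k+W_k,\qquad|B_k|\le\kappa,\qquad\mathbb E[B_k\mid Y_k]=-\nabla U(Y_k)+O(\gamma).\tag{4.19}$$

Here $W_k=-\omega_{k+1}$ is independent of $(Y_k,B_k)$. Terms written $O(\gamma)$, or $o(1)$ as $\gamma\to0$, are uniform in time and space.

Let $s=(\sigma/L)^{2/3}\ge1$, and let $W'$ be an independent standard normal vector. For $t=k+a$ with $a\in[0,1]$, define

$$Y_t=Y_k+aB_k+\sqrt a\,W_k,\qquad Z_t=Y_t+\sqrt s\,W'.$$

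Write $\operatorname{Av}\phi=\limsup_nn^{-1}\int_0^n\phi(t)\,dt$. For fixed $\gamma$, the second moments of $Y_t$ and $Z_t$ are $O(1+t^2)$, so their entropies are at most $O(\log(2+t))$.

**Step 1: A backward entropy bound.** Let $Z=Y_k+aB_k+\sqrt b\,W$, where $b>0$ and $W$ is an independent standard normal vector. Let $Q_z$ be the law obtained by drawing $y\sim\mathcal N(z,bI)$ and then drawing $B$ from the law of $B_k$ given $Y_k=y$. If $p_Y,p_Z$ are the densities of $Y_k,Z$, the conditional law of $(Y_k,B_k)$ given $Z=z$ has log-density

$$\log p_Y(y)-\log p_Z(z)+\frac{|z-y|^2-|z-y-aB|^2}{2b}$$

with respect to $Q_z$. Its expected relative entropy is therefore

$$\mathsf H(Z)-\mathsf H(Y_k)+\frac{a^2}{2b}\mathbb E|B_k|^2\ge0.\tag{4.20}$$

Taking $b=a$ gives $\mathsf H(Y_t)\ge\mathsf H(Y_k)-a\kappa^2/2$. Between integers, Lemma 2(b) gives

$$\frac d{dt}\mathsf H(Y_t)\ge\tfrac12\mathsf I(Y_t)-\kappa\sqrt{\mathsf I(Y_t)}\ge\tfrac14\mathsf I(Y_t)-\kappa^2.$$

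Thus $\widehat{\mathsf H}(t)=\mathsf H(Y_t)+\kappa^2t$ is nondecreasing, and $\operatorname{Av}\mathsf I(Y_t)\le4\kappa^2$.

Let $\mathsf D(t)$ be the quantity (4.20) for $b=s+a$, that is, for $Z=Z_t$. By Lemma 2(a),

$$\mathsf D(t)\le\frac s2\mathsf I(Y_t)+\widehat{\mathsf H}(k+1)-\widehat{\mathsf H}(k)+\frac{\kappa^2}2,\qquad\text{so}\qquad\operatorname{Av}\mathsf D\le4s\kappa^2.$$

**Step 2: The drift is nearly a gradient.** Let $U_b$ be the convolution of $U$ with $\mathcal N(0,bI)$. By (4.19), the mean of $B$ under $Q_z$ is $-\nabla U_{s+a}(z)+O(\gamma)$. Comparing Gaussian densities in $L^1$ gives $|\nabla U_{s+a}-\nabla U_s|\le C_d\kappa/s$. Define

$$E_t=\mathbb E[B_k\mid Z_t]+\nabla U_s(Z_t).$$

Pinsker's inequality gives $\mathbb E|E_t|^2\le C_d\kappa^2(\mathsf D(t)+s^{-2})+O(\gamma^2)$. Therefore

$$\operatorname{Av}\mathbb E|E_t|^2\le C_d(L/\sigma)^{10/3}+O(\gamma^2).$$

Let $p_t$ be the density of $Z_t$, and put $V_t=(\nabla U_s+\frac12\nabla\log p_t)(Z_t)$. By Lemma 2(b),

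$$\frac d{dt}\Big(\mathbb EU_s(Z_t)-\tfrac12\mathsf H(Z_t)\Big)=\mathbb E\langle V_t,E_t-V_t\rangle\le\tfrac12\mathbb E|E_t|^2-\tfrac12\mathbb E|V_t|^2.$$

The differentiated function is continuous at the integers and is at least $-O(\log(2+t))$. Hence

$$\operatorname{Av}\mathbb E|V_t|^2\le C_d(L/\sigma)^{10/3}+O(\gamma^2).\tag{4.21}$$

**Step 3: Stationarity.** Put $\delta'=\delta/4$. Take a smooth partition of unity $(\phi_j)$, with bounded overlap and uniformly bounded gradients, such that $\phi_j$ is supported in the ball of radius $\delta'$ about a point $a_j$. Let $n_j$ be the unit vector along the least-norm element of $\operatorname{conv}\bigcup_{|y-a_j|\le2\delta'}\partial F(y)$, or zero if that element is zero. The field $\Psi=\sum_j\phi_jn_j$ has bounded divergence, satisfies $|\Psi|\le1$, and

$$\langle\Psi(x),v\rangle\ge\mathcal R_{3\delta'}(x)\qquad(v\in\partial F(y),\ |y-x|\le\delta').$$

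The vector $\sigma\nabla U_s(z)$ is a Gaussian average of $\nabla(f+e_\gamma)$ about $\gamma\sigma z$, at scale $\gamma\sigma\sqrt s$. By Lemma 1, $\nabla(f+e_\gamma)(y)$ is within $O(\gamma)$ of a subgradient of $F$ at a point within $\gamma L$ of $y$. Thus

$$\mathcal R_{3\delta'}(\gamma\sigma z)\le\sigma\langle\Psi(\gamma\sigma z),\nabla U_s(z)\rangle+o(1).$$

Integration by parts gives

$$\mathbb E\langle\Psi(\gamma\sigma Z_t),\nabla\log p_t(Z_t)\rangle=-\gamma\sigma\,\mathbb E(\operatorname{div}\Psi)(\gamma\sigma Z_t)=O(\gamma).$$

Finally, $|\gamma\sigma Z_t-x^{k+1}|\le\delta'$ with probability $1-o(1)$, and all residuals are at most $2L$. It follows that

$$\mathbb E\mathcal R_\delta(x^{k+1})\le\sigma\big(\mathbb E|V_t|^2\big)^{1/2}+o(1)\qquad(k<t<k+1).$$

Averaging and applying (4.21) proves (4.18). □

**Corollary 2.** *Let $d\ge3$ and $\Sigma\succ0$, and run (3.3) with independent noise $\xi_k\sim\mathcal N(0,\sigma^2\Sigma)$. Let $\mathcal E(\sigma)$ be the supremum of the left side of (4.18) over $\delta>0$, initial points, and pairs $(f,g)$ as in Theorem 3 with $L=1$. Then $\mathcal E(\sigma)\to0$ as $\sigma\to\infty$ if and only if $\Sigma$ is scalar.*

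*Proof.* If $\Sigma$ is scalar, apply Theorem 3. Otherwise take $f=0$ and $g=g_*/L_*$. After dividing the objective and the noise by $\sigma$, Theorem 1 gives $|x^k|\to\infty$ almost surely, for every $\gamma$ and all large $\sigma$.

By (4.3), upper semicontinuity of $\partial g$ and convexity of its values, there are $\delta_0,c>0$ such that $\mathcal R_{\delta_0}\ge c$ on $\{1\le|x|\le2\}$. Since $\partial g(2x)=\partial g(x)$, we get $\mathcal R_\delta(x)\ge c$ whenever $|x|\ge2\delta/\delta_0$. Hence $\mathcal E(\sigma)\ge c$ for all large $\sigma$. □

## 5. A finite-sum example

In $\mathbb R^3$, let $f=\frac14\sum_{i=1}^4\langle a_i,\cdot\rangle=0$, where $a_1,a_2,a_3$ are the coordinate vectors and $a_4=-(1,1,1)$. Uniform sampling gives $\Sigma=(I+\mathbf 1\mathbf 1^\top)/4$, which satisfies Assumption 1(a). Take $g=\kappa g_*$ with $0<\kappa\le\kappa_0/\sqrt M$, and let the stepsizes satisfy Assumption 1(b). The results above separate three gradient estimators.

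- With mini-batches of size $M$, drawn with replacement, both (3.3) and Algorithm 1 drive the objective to infinity.
- The variance-reduced estimators SVRG and SARAH considered in [1] are exact for linear losses. With either one, (3.3) reaches the minimizer in finitely many steps.
- With batch size one and sufficiently strong added isotropic Gaussian noise, the limit (4.18) for (3.3) is as small as we wish.

## 6. Conclusions

For general Lipschitz regularizers in dimension at least three, small stepsizes cannot replace growing batches in short-memory methods. This remains true under the KL property, with a strongly convex loss, and with bounded iterates. The cause is a drift produced by anisotropic noise. For proximal SGD on globally Lipschitz problems, strong isotropic Gaussian noise suppresses it.

Our regularizer is built for the given covariance and is neither weakly convex nor tame, so the results do not conflict with [5, 6]. The divergence theorems do not cover variance reduction, adaptive stepsizes, or momentum parameters tending to one. We have not settled the planar case, whether isotropic noise of a fixed level can leave a positive residual, or whether Theorem 3 extends to the ADMM.
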